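# Online Inverse-Model Learning under Persistent Disturbances: A Sharp T/log T Barrier for Scalar Loops, and How Forgetting Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correction to a robust controller can be learned by regressing the control input on a reservoir state and on the resulting output, and then requesting zero output. This paper analyses that rule online, with the output entering the readout linearly.

Firstly, all past data are kept. The loop is scalar, with regular white noise of variance $\sigma^2$, an ideal controller that is an unsaturated readout, and a convergent nonsingular reservoir covariance. For every bounded zero-mean probing rule $e_k$, even an adaptive one, and almost every plant, the following hold almost surely. Minimum variance is reached if and only if the average probing power vanishes and $\sum e_k^2/k=\infty$. The regret satisfies $\limsup R_T\log T/T\ge\sigma^2/2$, and this constant is sharp.

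Secondly, the model is refitted on fresh data. The expected one-step regret against unsaturated readouts is then $O(T^{6/7})$, for robustly stabilized multivariable nonlinear plants with an unknown constant input gain and arbitrary bounded disturbances. In a Gaussian benchmark with $n$ features, the best deterministic retraining schedule has expected regret asymptotic to $\sigma^2\sqrt{8nT}$.

## I. INTRODUCTION

An inverse model predicts which input produced an observed output. It becomes a controller when the observed output is replaced by the desired one [2]. For instance, [3] and [4] learn such a model online with an Echo State Network (ESN) and recursive least squares. Banderchuk, Coutinho and Camponogara [1] add a saturated ESN inverse model to a robust controller, which keeps the state in an invariant set whatever the network does. They observe better disturbance rejection in simulation, prove no performance guarantee for the learned loop, and leave online learning for future work.

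Disturbances are known to bias inverse models [5]. Existing guarantees for learned inverses, such as [6] and [7], bound the tracking error using Lipschitz constants and informative data. The same principle appears in reinforcement learning [8], where it can be very suboptimal [9] and has been analysed for finite, nearly deterministic environments [10]. In a population model of retraining, [11] shows that keeping old data slows convergence from geometric to polynomial.

Much more is known about *forward* models. Least-squares self-tuning regulators [12] reach minimum variance with regret $O(\log T)$ [13], [14]; see [15] for an unknown input gain. Sublinear regret is available for unknown linear plants with adversarial disturbances [16], and [17] learns a bounded complementary controller from forward predictors. To the author's knowledge, no earlier work determines when an online inverse model reaches minimum variance along a single noisy trajectory, or at what cost.

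This paper gives three results, under the assumptions stated in Sections II and IV.

1. **Keeping all data** (Theorem 1). For scalar loops whose ideal controller is a readout, there is a necessary and sufficient condition for self-tuning and a sharp regret barrier $\sigma^2T/(2\log T)$. In particular, self-tuning fails for almost every plant if the probing is absent or decays polynomially.
2. **Using fresh data** (Theorem 2 and Corollary 1). The average one-step regret decays polynomially for the whole plant class of [1]. Suppose also that the reservoir grows to a universal one and that the disturbance is stationary, matched and within the control authority. Then the mean Lyapunov cost is within a factor $1/\mu$ of that of the best causal controller, where $\mu$ is the decay rate of the robust design.
3. **The limit of retraining** (Theorem 3). In a Gaussian benchmark, the optimal regret over deterministic schedules has order $\sqrt T$, with an explicit constant.

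The barrier has a simple cause. In a nearly tuned loop, the output is mostly noise, so the regression gives it a small coefficient. That coefficient is also the gain with which the controller corrects itself. The proof shows that escaping this slowdown would yield an estimator of the plant more accurate than statistics permits.

Section II formulates the problems, Section III collects four lemmas, and Section IV proves the main results. Section V revisits the example of [1], and Section VI concludes.

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, and $\log$ is the natural logarithm. Positive constants $C,c$ may change from line to line. In pathwise arguments, they and the symbols $O,o$ may depend on the sample path.

## II. PROBLEM STATEMENT

With the robust feedback already closed, the plant of [1] reads
$$x_{k+1}=F(x_k,\theta)+B_u(\theta)u_k+B_d(\theta)d_k .\tag{1}$$
Here $F$ is continuous, $\theta$ is unknown, $d_k$ lies in a compact set $\mathcal D$, and $u_k\in\mathbb R^m$ is the learned correction. The design of [1] provides the following certificate.

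**A1)** There are $Q>0$, $\mu\in(0,1)$ and $U>0$ such that, with $V(x)=x^TQ^{-1}x$, the set $\mathcal R=\{V\le1\}$ contains $x_1$ and is invariant for $|u_k|\le U$, $d_k\in\mathcal D$. Moreover, $V(F(x,\theta))\le(1-\mu)V(x)$ on $\mathcal R$.

Let $y_k$ denote the first output sample affected by $u_k$. It is measured at time $k+\delta$ and is taken to have the form
$$y_k=f_k+Bu_k ,\tag{2}$$
with $f_k$ and the constant matrix $B$ unknown. Any linear function of $x_{k+1}$ has this form with $\delta=1$.

Let $\varphi_k\in\mathbb R^n$ be the reservoir state available at time $k$, scaled so that $|\varphi_k|\le1$. The inverse model is $u_k\approx W\varphi_k+Ay_k$. Requesting $y_k=0$ gives the control law
$$u_k=\operatorname{sat}(W\varphi_k)+e_k,\qquad |e_k|\le U-U_0 ,\tag{3}$$
where sat is the projection onto the ball of radius $U_0<U$ and $e_k$ is a probing signal. Thus $\mathcal R$ remains invariant throughout learning.

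The barrier concerns a favourable scalar case, with $\delta=1$, in which the ideal controller is itself a readout:
$$y_k=b\,(u_k-\beta^T\varphi_k)+w_k,\qquad b\neq0 .\tag{4}$$
For (4), the following are assumed.

**A2)** The $w_k$ are i.i.d., with mean zero, variance $\sigma^2$ and finite fourth moment. Their density $p$ satisfies $\int(\sqrt{p(t+h)}-\sqrt{p(t)})^2dt\le Ch^2$. Gaussian and raised-cosine densities qualify.

**A3)** $\varphi_k$ and $e_k$ are measurable functions of $(\omega,y_1,\dots,y_{k-1})$, where $\omega$ is independent of $(w_k)$ and carries exogenous signals and randomization. Neither these functions nor the law of $\omega$ depend on $\beta$. Also $\mathbb E[e_k\mid\mathcal F_k]=0$, where $\mathcal F_k$ is generated by $\varphi_1,\dots,\varphi_k$ and $(e_i,y_i)_{i<k}$.

**A4)** $\beta$ ranges over a measurable set $\mathcal B$ on which $|\beta^T\varphi_k|\le U_1<U_0$ always holds.

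The probing rule may therefore adapt to the data, and it may use $b$ and $p$. The regret for (4) is
$$R_T=\sum_{k\le T}(y_k-w_k)^2 .$$
The loop *self-tunes* if $R_T=o(T)$. Almost surely, this is equivalent to the mean square of $y$ tending to its minimum $\sigma^2$.

Two problems are addressed:

- **Cumulative Learning Problem:** determine when, and how fast, the loop self-tunes if the inverse model is fitted to all past data.
- **Retraining Problem:** determine what can be guaranteed if it is refitted on recent data only.

**Remark 1.** In [1], the requested output passes through the reservoir. Here it is connected directly to the readout, because the exact inverse of (4) is affine in $y_k$. Remark 3 treats the other choice.

## III. INSTRUMENTAL RESULTS

This section concerns (4) under A2–A4. Multiplying $u$, $e$ and $\beta$ by $b$, and the amplitude bounds by $|b|$, reduces the problem to $b=1$. This normalization is used in all proofs concerning (4).

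### A. Superefficiency

The first lemma adapts Le Cam's principle that superefficiency occurs only on a null set [18].

**Lemma 1.** Let $\hat\beta_k$ be functions of $(\omega,y_1,\dots,y_k)$. For Lebesgue-almost every $\beta$, there is no event of positive probability on which $2^{j/2}(\hat\beta_{2^j}-\beta)\to0$ in probability.

*Proof.* Given $\omega$, the first $k$ outputs have density $\prod_{i\le k}p(y_i-u_i+\beta^T\varphi_i)$. Integrating successively in $y_k,\dots,y_1$ and using A2, the Hellinger affinity between the laws for $\beta$ and $\beta'$ is at least $1-Ck|\beta-\beta'|^2$. Their total variation distance is therefore at most $C\sqrt k|\beta-\beta'|$.

For $\varepsilon\in(0,1)$, put $\pi_k(\beta)=\mathbb P_\beta(|\hat\beta_k-\beta|\le\varepsilon/\sqrt k)$ and $N=\lceil\varepsilon^{-1/2}\rceil$. Take a vector $h$ of length $3\varepsilon/\sqrt k$. The events $\{|\hat\beta_k-\beta-ih|\le\varepsilon/\sqrt k\}$, $0\le i<N$, are disjoint. Hence
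$$\frac1N\sum_{i<N}\pi_k(\beta+ih)\le\frac1N+CN\varepsilon\le C\sqrt\varepsilon .$$
Integrate over a ball. Since $h\to0$ and $0\le\pi_k\le1$, this gives $\limsup_k\int\pi_k\le C\sqrt\varepsilon$. By Fatou's lemma, $\lim_{\varepsilon\downarrow0}\liminf_j\pi_{2^j}(\beta)=0$ for almost every $\beta$. The probability of an event as in the statement is at most this limit. ∎

### B. Reservoir Covariance

Fix a matrix $\Gamma>0$, which may depend on $\beta$, and define the event
$$\mathcal E=\Big\{k^{-1}\textstyle\sum_{i\le k}\varphi_i\varphi_i^T\to\Gamma\Big\}.$$
It has probability one if $\varphi_k$ is an exogenous stationary ergodic signal with second moment $\Gamma$. For a reservoir inside the loop, it occurs whenever the loop self-tunes.

**Lemma 2.** Let $\varphi_{k+1}=\Phi(\varphi_k,y_k,u_k)$ evolve in a compact set, with $\Phi$ Lipschitz. Suppose $\varphi\mapsto\Phi(\varphi,w,\beta^T\varphi)$ is a contraction, uniformly in $w$. Let $\varphi^\circ$ be the stationary solution of this recursion driven by $w$, and suppose $\Gamma=\mathbb E\varphi^\circ_k\varphi_k^{\circ T}>0$. Then $\{R_T=o(T)\}\subset\mathcal E$ almost surely.

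*Proof.* Since $u_k-\beta^T\varphi_k=y_k-w_k$, contraction gives $\sum_{k\le T}|\varphi_k-\varphi_k^\circ|^2\le C(1+R_T)$. Apply the ergodic theorem to $\varphi^\circ$. ∎

The contraction hypothesis holds for a tanh ESN driven by $y$ whose reservoir matrix has largest singular value below one.

### C. Inverse Regression

Recursive least squares without forgetting computes, for a fixed $\lambda>0$,
$$(\gamma_k,a_k)=\arg\min_{\gamma,a}\ \sum_{i\le k}(u_i-\gamma^T\varphi_i-ay_i)^2+\lambda(|\gamma|^2+a^2),\tag{5}$$
and applies (3) with $W=\gamma_{k-1}^T$. With all sums over $i\le k$, define
$$G_k=\lambda I+\sum\varphi_i\varphi_i^T,\qquad \bar\beta_k=G_k^{-1}\sum\varphi_iu_i,\qquad \eta_k=\bar\beta_k-\beta,$$
$$\nu_k=G_k^{-1}\Big(\lambda\beta+\sum\varphi_iw_i\Big),\qquad S_k=\sum u_i^2-\bar\beta_k^TG_k\bar\beta_k .$$
Thus $\bar\beta_k$ and $S_k$ are the minimizer and the minimum in the ridge regression of $u$ on $\varphi$ alone. Put also
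$$m_k=\operatorname{sat}(\gamma_{k-1}^T\varphi_k)-\beta^T\varphi_k,\qquad g_k=m_k-\eta_{k-1}^T\varphi_k .$$

**Lemma 3.** The sequence $S_k$ is nondecreasing, $\gamma_k=\bar\beta_k-a_k(\eta_k+\nu_k)$, and
$$R_k+\lambda|\beta|^2=S_k+\eta_k^TG_k\eta_k,\tag{6}$$
$$\eta_k=\eta_{k-1}+G_k^{-1}\varphi_k(e_k+g_k),\tag{7}$$
$$m_k=t_k\,\varphi_k^T\big((1-a_{k-1})\eta_{k-1}-a_{k-1}\nu_{k-1}\big),\tag{8}$$
where $t_k\in[0,1]$, with $t_k=1$ at unsaturated steps. Almost surely on $\mathcal E$, $\eta_k$ is bounded, $\nu_k=O(k^{-1/4})$, and
$$a_k=\tilde a_k+O(k^{-1/4}),\qquad \tilde a_k:=\frac{S_k}{S_k+\sigma^2k},\tag{9}$$
$$S_k=\sum(e_i^2+g_i^2)+O(k^{3/4}),\qquad R_k=\sum(e_i^2+m_i^2)+O(k^{3/4}).\tag{10}$$

*Proof.* Expanding the ridge criterion about $\bar\beta_k$ gives (6). The usual rank-one updates give (7) and
$$S_k-S_{k-1}=(e_k+g_k)^2(1-\varphi_k^TG_k^{-1}\varphi_k)\ge0 .$$
Since $\sum\varphi_iy_i=G_k(\eta_k+\nu_k)$, the normal equations of (5) give the formula for $\gamma_k$ and
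$$a_k=\frac{S_k+\sum u_iw_i-\bar\beta_k^TG_k\nu_k}{\lambda+\sum y_i^2-(\eta_k+\nu_k)^TG_k(\eta_k+\nu_k)} .$$
Equation (8) follows because sat is monotone, is 1-Lipschitz, and fixes $\beta^T\varphi_k$.

On $\mathcal E$, $G_k^{-1}=O(1/k)$, so $\eta_k$ and $g_k$ are bounded. A martingale is almost surely $O(k^{3/4})$ on the event that its increments have bounded conditional variances. Hence $G_k\nu_k=O(k^{3/4})$, and the numerator above is $S_k+O(k^{3/4})$. Likewise $\sum y_i^2=R_k+\sigma^2k+O(k^{3/4})$, so by (6) the denominator is $S_k+\sigma^2k+O(k^{3/4})$. This proves (9). The same martingale bound for $\sum e_ig_i$ and $\sum e_im_i$ proves (10). ∎

The recursion (7) will be studied on the blocks $I_j=\{2^j+1,\dots,2^{j+1}\}$, in the norm $\|z\|^2=z^T\Gamma z$. Write $X_j=\eta_{2^j}$. On $\mathcal E$, summation by parts gives
$$\sum_{k\in I_j}\varphi_k\varphi_k^T/k\to(\log2)\,\Gamma .\tag{11}$$

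**Lemma 4.** On a path in $\mathcal E$, suppose that for large $k$
$$\eta_k=(I-h_kG_k^{-1}\varphi_k\varphi_k^T)\eta_{k-1}+\iota_k,$$
with $h_k$ bounded. Put
$$H_j=\sum_{I_j}\frac{|h_k|}k,\qquad M_j=\sum_{I_j}\frac{h_k}{k}\Gamma^{-1}\varphi_k\varphi_k^T,\qquad \zeta_j=\max_{k\in I_j}\Big|\sum_{2^j<i\le k}\iota_i\Big| .$$
On $I_j$, let $\tilde\eta_k=(I-h_k\Gamma^{-1}\varphi_k\varphi_k^T/k)\tilde\eta_{k-1}$, starting from $\tilde\eta_{2^j}=X_j$. Then
$$\max_{I_j}\|\eta_k-\tilde\eta_k\|\le o(H_j)\|X_j\|+C\zeta_j,\qquad \tilde\eta_{2^{j+1}}=\big(I-M_j+O(H_j^2)\big)X_j .$$

*Proof.* As $H_j$ is bounded, $\|\tilde\eta_k\|\le C\|X_j\|$. Subtract the summed recursions, use $G_k^{-1}-\Gamma^{-1}/k=o(1/k)$, and apply the discrete Gronwall inequality. Expanding the matrix product gives the second assertion. ∎

## IV. CONTROL DESIGN

### A. Learning from All Past Data

**Theorem 1.** Consider the loop (3)–(5) under A2–A4, with any fixed probing rule. For Lebesgue-almost every $\beta\in\mathcal B$, the following hold almost surely on $\mathcal E$.

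(a) The loop self-tunes if and only if
$$\frac1T\sum_{k\le T}e_k^2\to0\qquad\text{and}\qquad\sum_k\frac{e_k^2}{k}=\infty .$$

(b) The regret satisfies
$$\limsup_{T\to\infty}\ \frac{\log T}{T}\,R_T\ \ge\ \frac{\sigma^2}{2}.$$

(c) If $b^2e_k^2\sim\rho\sigma^2/\log k$ with $\rho>1/2$, then $R_T\sim\rho\sigma^2T/\log T$. Thus the constant in (b) cannot be increased, for any $n$.

Under the hypotheses of Lemma 2, part (b) and the necessity in (a) hold almost surely without the restriction to $\mathcal E$.

*Proof.* Let $\Omega_0=\mathcal E\cap\{R_T=o(T)\}$. On $\Omega_0$, (6) and (9) give $\eta_k\to0$ and $a_k\to0$, so $\gamma_k\to\beta$. By A4, saturation eventually stops, and then
$$g_k=-a_{k-1}\varphi_k^T(\eta_{k-1}+\nu_{k-1}),\qquad g_k^2=o(|a_{k-1}|).\tag{12}$$
Put $\alpha_j=\max_{k\in I_j}|a_{k-1}|$.

*Step 1: a limit on the speed of learning.* We claim that, for almost every $\beta$, almost surely on $\Omega_0$,
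$$\liminf_{J\to\infty}\ \|X_J\|\exp\Big(q\sum_{j<J}\alpha_j\Big)>0\quad\text{for every rational }q>\log2 .\tag{13}$$

Apply Lemma 4 with $h_k=a_{k-1}$ and
$$\iota_k=G_k^{-1}\varphi_k\big(e_k-a_{k-1}\varphi_k^T\nu_{k-1}\big).$$
The matrix $M_j$ is self-adjoint in the $\Gamma$ inner product. By (11), its operator norm is at most $(\log2+o(1))\alpha_j$. Since $H_j\le\alpha_j\to0$, for large $j$
$$\|X_{j+1}\|\ge e^{-q\alpha_j}\|X_j\|-C\zeta_j .$$

Suppose the lower limit in (13) is zero on an event $\Omega_1\subset\Omega_0$ of positive probability. Iterate the last inequality from $j$ to $J$, and let $J\to\infty$ along a subsequence that realizes the lower limit. Since eventually $e^{q\alpha_j}\le5/4$, on $\Omega_1$ and for large $j$
$$\|X_j\|\le C\sum_{i\ge j}(5/4)^{i-j}\zeta_i .\tag{14}$$

By (10) and the martingale bound, $\sum_{k\le T}\mathbb E[e_k^2\mid\mathcal F_k]=o(T)$ on $\Omega_0$. By Egorov's theorem, shrink $\Omega_1$, keeping positive probability, so that for deterministic $C$, $j_1$ and $\varepsilon_j\downarrow0$, inequality (14) and the bounds
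$$\max_{2^j\le k\le2^{j+1}}|G_k^{-1}|\le C2^{-j},\qquad\sum_{I_j}\mathbb E[e_k^2\mid\mathcal F_k]\le\varepsilon_j^22^j,\qquad\alpha_j\le\varepsilon_j$$
hold on $\Omega_1$ for all $j\ge j_1$.

On $I_j$, stop the martingale $\sum G_k^{-1}\varphi_ke_k$ just before either of the first two bounds is violated. This is legitimate because $G_k$ and the conditional variances are $\mathcal F_k$-measurable. The stopped martingale agrees with the original one on $\Omega_1$ and has second moment at most $C\varepsilon_j^22^{-j}$. Also $\mathbb E[1_{\Omega_1}|\nu_{k-1}|]\le C2^{-j/2}$ for $k\in I_j$. Doob's inequality therefore gives
$$\mathbb E[1_{\Omega_1}\zeta_j]\le C\varepsilon_j2^{-j/2}.$$
As $5/4<\sqrt2$, (14) yields $\mathbb E[1_{\Omega_1}|\bar\beta_{2^j}-\beta|]=o(2^{-j/2})$. But $\bar\beta_k$ is a function of the data alone, so Lemma 1 excludes this for almost every $\beta$. This proves (13).

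*Step 2: part (b).* If (b) fails on a path in $\mathcal E$, the upper limit is below $\rho\sigma^2$ for some $\rho<1/2$, and the path lies in $\Omega_0$. By (6) and (9),
$$\|X_J\|=O(J^{-1/2}),\qquad \alpha_j\le\frac{\rho}{j\log2}\quad\text{for large }j .$$
Choose a rational $q>\log2$ with $q\rho/\log2<1/2$. Then (13) gives $\|X_J\|\ge cJ^{-q\rho/\log2}$, a contradiction.

*Step 3: necessity in (a).* On $\Omega_0$, (10) gives $\sum_{k\le T}e_k^2=o(T)$. Since $X_J\to0$, (13) forces $\sum\alpha_j=\infty$. By (9) and (10),
$$\alpha_j\le C2^{-j}\sum_{k\le2^{j+1}}(e_k^2+g_k^2)+C2^{-j/4}.$$
By (12), $\sum_{I_j}g_k^2/k=o(\alpha_j)$. Summing over $j$ gives
$$\sum_{j\le J}\alpha_j\le C+C\sum_{k\le2^{J+1}}\frac{e_k^2}k+\frac12\sum_{j\le J}\alpha_j .$$
Hence $\sum e_k^2/k=\infty$.

*Step 4: sufficiency in (a).* Work on $\mathcal E$, without assuming self-tuning. By (7)–(9), Lemma 4 applies with
$$h_k=1-t_k(1-\tilde a_{k-1})\in[\tilde a_{k-1},1],\qquad \iota_k=G_k^{-1}\varphi_ke_k+O(k^{-5/4}).$$
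The martingale $\sum_{i\le k}iG_i^{-1}\varphi_ie_i$ is $O(k^{3/4})$, so summation by parts gives $\zeta_j=O(2^{-j/4})$.

Put $\tilde\alpha_j=\max_{I_j}\tilde a_{k-1}$. As $S_k$ is nondecreasing, $h_k\ge\tilde\alpha_{j-1}/4$ on $I_j$. As $S_k\le U^2k$, we have $\tilde\alpha_j\ge c2^{-j}S_{2^j}$. Thus (10) and $\sum e_k^2/k=\infty$ imply $\sum\tilde\alpha_j=\infty$. Let $H_j'$ be the part of $H_j$ that comes from saturated steps, so that $H_j\le\tilde\alpha_j+H_j'$.

Write $p_k=\varphi_k^T\tilde\eta_{k-1}$. For large $j$, expanding the square gives
$$\|\tilde\eta_k\|^2\le\|\tilde\eta_{k-1}\|^2-h_kp_k^2/k .$$
Two lower bounds on $p_k$ are available.

- On $I_j$, $|\tilde\eta_k-X_j|\le C(\sum_{I_j}p_i^2/i)^{1/2}$. With (11), this implies $\sum_{I_j}p_k^2/k\ge c\|X_j\|^2$.
- At a saturated step, $U_0-U_1\le|m_k|\le|p_k|+o(1)$, by (8) and Lemma 4. As $X_j$ is bounded, $p_k^2\ge c\|X_j\|^2$ there.

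Consequently $\|\tilde\eta_{2^{j+1}}\|\le(1-c\tilde\alpha_{j-1}-cH_j')\|X_j\|$ for some $c>0$. With this same $c$, Lemma 4 gives, for large $j$,
$$\|X_{j+1}\|\le\exp\big(-c\tilde\alpha_{j-1}+\tfrac c2\tilde\alpha_j\big)\|X_j\|+C2^{-j/4}.$$
The product of these exponential factors over $i\le j\le J$ is at most $e^c\exp(-\frac c2\sum_{j=i}^J\tilde\alpha_j)$. It is bounded and tends to zero as $J\to\infty$. Hence $X_j\to0$, so $\eta_k\to0$ and $m_k\to0$. Now (10) gives $R_T=o(T)$.

*Step 5: part (c).* By Step 4, the path lies in $\Omega_0$. Put $\ell_k=k/\log(k+1)$. By (9) and (12), $g_k^2\le o(S_{k-1}/k)+O(k^{-1/4})$. Since $\sum_{i\le k}\ell_i/i\sim\ell_k$, (10) gives
$$S_k/\ell_k=\rho\sigma^2+o(1)\Big(1+\max_{i\le k}S_i/\ell_i\Big).$$
The maximum is therefore bounded, so $S_k\sim\rho\sigma^2\ell_k$ and $a_k\sim\rho/\log k$.

Apply Lemma 4 as in Step 4, now with no saturated steps. By (11), $M_j=(\rho/j)(I+o(1))$. For $\rho'\in(1/2,\rho)$ and large $j$,
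$$\|X_{j+1}\|\le(1-\rho'/j)\|X_j\|+C2^{-j/4}.$$
Thus $X_j=O(j^{-\rho'})$ and $m_k=O((\log k)^{-\rho'})$. It follows that $\sum_{k\le T}m_k^2=o(T/\log T)$, and (10) completes the proof. ∎

**Remark 2.** The exceptional null set is needed: if $\beta=0$ and $e\equiv0$, then $u\equiv0$ is already optimal. The sufficiency in (a) and part (c) hold for every $\beta\in\mathcal B$.

**Remark 3.** Suppose the output passes through the reservoir. Training then uses a state $\psi_k$ that has received $y_k$, while control uses a state $\varphi_k$ that has received zero. Assume that on self-tuning paths the empirical second moments converge to limits $\Gamma_{\psi\psi}>0$, $\Gamma_{\varphi\varphi}>0$ and $\Gamma_{\psi\varphi}$ that do not depend on $\beta$. The readout then tends to $\Gamma_{\psi\psi}^{-1}\Gamma_{\psi\varphi}\beta$. This limit must equal $\beta$, because $\sum_{k\le T}m_k^2=o(T)$ and, by A4, $|m_k|\ge c|(\gamma_{k-1}-\beta)^T\varphi_k|$. So, unless $\Gamma_{\psi\varphi}=\Gamma_{\psi\psi}$, self-tuning fails for every $\beta$ outside a proper subspace, whatever the probing.

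### B. Learning from Fresh Data

Return to the multivariable model (2). Assumptions A2–A4 are replaced by the following one.

**A5)** $|f_k|\le M$ and $|B|\le M$. There is a filtration $(\mathcal G_k)$ such that $f_k$ and $\varphi_k$ are $\mathcal G_k$-measurable, while $e_k$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$.

Under A1, this holds for every linear function of $x_{k+1}$ and every disturbance sequence independent of the probing: include the whole sequence in $\mathcal G_1$.

Given a horizon $T$, put $\kappa=T^{-1/7}$ and $L=\lceil\kappa^{-3}\rceil$. Draw $e_k$ uniformly from the sphere of radius $\min(\sqrt{m\kappa},U-U_0)$. Divide time into rounds of length $L+\delta-1$, and let $\langle\cdot\rangle$ denote the average over the first $L$ samples of a round. Start from $W_1=0$. In round $j$, apply (3) with $W_j$, and then solve the ridge regression
$$(W_{j+1},A_{j+1})=\arg\min_{W,A}\ \big\langle|u-W\varphi-Ay|^2\big\rangle+\kappa^{-1}\big(|W-W_j|^2+|A|^2\big).\tag{15}$$
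This uses no information on $B$, not even its sign or rank.

**Theorem 2.** Assume A5. Let $W_*$ be any deterministic readout with $|W_*\varphi_k|\le U_0$ almost surely for $k\le T$. Then, for every $t\le T$,
$$\mathbb E\sum_{k\le t}|y_k|^2\le\mathbb E\sum_{k\le t}|f_k+BW_*\varphi_k|^2+C(1+|W_*|^2)\,T^{6/7}.$$
The constant depends only on $M,U,U_0,m,\delta$, and not on the reservoir size.

*Proof.* We compare (15) with online gradient descent [19]. The saturation excess plays the role of the constraint penalty in [20].

We may assume that $T$ is large, so that $\mathbb Ee_ke_k^T=\kappa I$. Let $W^\circ=(1-c_0\kappa)W_*$, with $c_0$ chosen below and $c_0\kappa\le1$. Until $c_0$ is chosen, constants do not depend on it. In round $j$, put
$$\Delta_j=W_j-W^\circ,\qquad z_k=\Delta_j\varphi_k,\qquad y^\circ_k=f_k+BW^\circ\varphi_k,$$
$$r_k=W_j\varphi_k-\operatorname{sat}(W_j\varphi_k),\qquad\bar r=\langle|r|\rangle,\qquad\psi_k=\begin{bmatrix}\varphi_k\\y_k\end{bmatrix}.$$
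Then $|\psi_k|\le C$ and $|z_k|\le2U_0+|r_k|$. Since $r_k$ points radially outward and $|W^\circ\varphi_k|\le(1-c_0\kappa)U_0$,
$$\langle r^Tz\rangle\ge\bar r^2+c_0\kappa U_0\bar r .\tag{16}$$

With $\Theta=[\,W_{j+1}-W_j\ \ A_{j+1}]$, the normal equations of (15) are
$$\Theta=\kappa\langle(e-r)\psi^T\rangle-\kappa\Theta\langle\psi\psi^T\rangle .\tag{17}$$
By A5, $\langle e\psi^T\rangle=[\,0\ \ \kappa B^T]+N$, where $N$ is an average of $L$ martingale differences. It satisfies $|N|\le C$ and $\mathbb E|N|^2\le C\kappa/L\le C\kappa^4$. Hence
$$|\Theta|\le C\kappa(\kappa+|N|+\bar r),\qquad\big|\Theta-\kappa^2[\,0\ \ B^T]\big|\le C\kappa(\kappa^2+|N|+\bar r).\tag{18}$$

Taking the inner product of (17) with $[\,\Delta_j\ \ 0\,]$ gives
$$|\Delta_{j+1}|^2\le|\Delta_j|^2+2\kappa\langle(e-r)^Tz\rangle-2\kappa\langle z^T\Theta\psi\rangle+|\Theta|^2 .$$
Here $\mathbb E\langle e^Tz\rangle=0$. By (18),
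$$\langle z^T\Theta\psi\rangle\ge\kappa^2\langle y^TBz\rangle-C\kappa(\kappa^2+|N|+\bar r)(1+\bar r).$$
Moreover, $Bz_k=y_k-y_k^\circ+B(r_k-e_k)$ and $\mathbb Ey_k^TBe_k=\kappa|B|^2$. Therefore
$$2\,\mathbb E\langle y^TBz\rangle\ge\mathbb E\langle|y|^2-|y^\circ|^2\rangle-C(\kappa+\mathbb E\bar r).$$
Combining these bounds with (16),
$$\begin{aligned}\mathbb E|\Delta_{j+1}|^2\le{}&\mathbb E|\Delta_j|^2-\kappa^3\,\mathbb E\langle|y|^2-|y^\circ|^2\rangle+C\kappa^4\\&-(2\kappa-C\kappa^2)\,\mathbb E\bar r^2-(2c_0U_0-C)\kappa^2\,\mathbb E\bar r .\end{aligned}$$

Choose $c_0\ge C/(2U_0)$. For small $\kappa$, the second line is nonpositive. Sum over the rounds completed by time $t$ and multiply by $L/\kappa^3$. On the training samples, the excess cost over $W^\circ$ is at most $L|W_*|^2/\kappa^3+C\kappa T$.

There are at most $\delta T/L+L+\delta$ other samples, each costing at most $C$. Replacing $W^\circ$ by $W_*$ costs at most $C\kappa T$. The choices of $\kappa$ and $L$ give the result. ∎

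For an unknown horizon, restart the scheme on consecutive epochs of lengths $2^i$. For (4) with bounded noise, the choice $W_*=\beta^T$ gives $\mathbb ER_T=O(T^{6/7})$. Markov's inequality and the Borel–Cantelli lemma at dyadic times then give $R_T=O(T^{6/7}\log^2T)$ almost surely. Retraining thus breaks the barrier of Theorem 1 on the same plants.

Theorem 2 is a one-step comparison along the realized trajectory. A comparison with other closed loops follows if the reservoir is rich enough.

**A6)** For every continuous function of finitely many of the latest pairs $(x_k,u_{k-1})$, and every $\varepsilon>0$, there are readouts $W^{(i)}$ with $\sup_i|W^{(i)}|<\infty$ that reproduce it within $\varepsilon$ throughout epoch $i$, for all large $i$ and all trajectories.

One growing ESN satisfies A6 for all plants of given dimensions. Enumerate the networks that consist of a delay line of tanh neurons followed by one tanh neuron with rational weights and bias. Scale the state of the $i$-th network to norm at most $2^{-i}$, and switch it on at epoch $i$. A delay line stores a homeomorphic image of a measurement window. Linear combinations of tanh neurons are uniformly dense in the continuous functions on a compact set [21], which gives A6.

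**Corollary 1.** Consider (1) under A1 and A6, with $x_1$ deterministic and the restarted scheme (15). Let $D_k=B_dd_k$, $k\in\mathbb Z$, be any stationary process independent of the probing. Put $\hat D_k=\mathbb E[D_k\mid D_i,\ i<k]$ and $w_k=D_k-\hat D_k$, and let $U_1<U_0$.

(a) Suppose $D_k=B_ud'_k$ with $|d_k'|\le U_1$. Training with $y_k=Q^{-1/2}x_{k+1}$ gives
$$\limsup_{T\to\infty}\frac1T\sum_{k\le T}\mathbb EV(x_k)\le\frac{\mathbb EV(w_1)}{\mu}.$$
Every causal state-feedback controller, even one that knows $\theta$ and the disturbance law, has $\mathbb EV(x_k)\ge\mathbb EV(w_1)$ for $k\ge2$.

(b) Suppose instead that $y_k=C_yx_{k+1}$, that $C_yB_u$ is invertible, and that $|(C_yB_u)^{-1}C_y(F(x,\theta)+\hat D_k)|\le U_1$ for all $x\in\mathcal R$, almost surely. Then $T^{-1}\sum_{k\le T}\mathbb E|y_k|^2$ tends to $\mathbb E|C_yw_1|^2$, the minimum over all causal state-feedback controllers.

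*Proof.* Under a causal controller, $x_{k+1}-w_k$ is a function of past disturbances and independent randomization. Given these, $w_k$ has mean zero. This proves both lower bounds.

Let $u_k^*=-B_u^+\hat D_k$ in case (a), where $B_u^+$ is the pseudoinverse. In case (b), let $u_k^*=-(C_yB_u)^{-1}C_y(F(x_k,\theta)+\hat D_k)$. In both cases $|u_k^*|\le U_1$.

Fix $\varepsilon\in(0,U_0-U_1)$. By martingale convergence and stationarity, $\hat D_k$ is within $\varepsilon$ in $L^2$ of a fixed continuous function of finitely many past values $D_i$. By (1), each $D_i$ is a continuous function of $(x_{i+1},x_i,u_i)$. Substitute this approximation into $u_k^*$, project onto the ball of radius $U_1$, and apply A6. In all late epochs, the resulting readouts satisfy
$$|W^{(i)}\varphi_k|\le U_0,\qquad\mathbb E|W^{(i)}\varphi_k-u_k^*|^2\le C\varepsilon^2 .$$
Apply Theorem 2 in each epoch. Since $\varepsilon$ is arbitrary,
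$$\sum_{k\le T}\mathbb E|y_k|^2\le\sum_{k\le T}\mathbb E|f_k+Bu_k^*|^2+o(T).$$
In case (b), $f_k+Bu_k^*=C_yw_k$, which proves the claim. In case (a), A1 gives
$$\mathbb E|f_k+Bu_k^*|^2=\mathbb EV\big(F(x_k,\theta)+w_k\big)\le(1-\mu)\mathbb EV(x_k)+\mathbb EV(w_1).$$
Since $|y_k|^2=V(x_{k+1})$, rearranging completes the proof. ∎

### C. The Limit of Retraining

Retraining does not recover the logarithmic regret of forward models. Consider (4) with $b=1$ and without amplitude constraints. Let $\varphi_k\sim\mathcal N(0,I_n)$ and $w_k\sim\mathcal N(0,\sigma^2)$. Round $j$ has length $L_j\ge n+3$ and applies $u_k=\gamma_j^T\varphi_k+e_k$ with $e_k\sim\mathcal N(0,s_j)$. All these Gaussian variables are independent. The next readout $\gamma_{j+1}$ is the coefficient of $\varphi$ in the ordinary least-squares regression of $u$ on $(\varphi,y)$ over that round.

**Theorem 3.** In this benchmark, for every deterministic schedule $(L_j,s_j)$ and every $\gamma_1\ne\beta$,
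$$\limsup_{T\to\infty}\ \mathbb ER_T/\sqrt T\ge\sigma^2\sqrt{8n}.$$
The schedule $s_j=\sigma^2/j$, $L_j=nj+n+2$ gives $\mathbb ER_T\sim\sigma^2\sqrt{8nT}$.

*Proof.* Fix a round and condition on $z=\gamma_j-\beta$. Put $a=s_j/(s_j+\sigma^2)$. Then $e=a(e+w)+\epsilon$, where $\epsilon\sim\mathcal N(0,a\sigma^2)$ is independent of $(\varphi,y)$. Hence
$$u=(\gamma_j-az)^T\varphi+ay+\epsilon .$$
Least squares is unbiased for this regression. By the formula for the mean of an inverse Wishart matrix, its covariance is $a\sigma^2/(L_j-n-2)$ times the inverse covariance of $(\varphi,y)$. The $\varphi$ block of that inverse is $I+zz^T/(s_j+\sigma^2)$. Thus $v_j=\mathbb E|\gamma_j-\beta|^2$ obeys
$$v_{j+1}=(1-a)^2v_j+\frac{a\sigma^2}{L_j-n-2}\Big(n+\frac{v_j}{s_j+\sigma^2}\Big).\tag{19}$$
Each step of round $j$ has expected regret $s_j+v_j$.

Put $K=n\sigma^4$. For $s_j>0$, apply the inequality $(1-a)^2v+a^2v'\ge(1/v+1/v')^{-1}$ with $v'=n\sigma^2/(aL_j)$. This gives
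$$1/v_{j+1}\le1/v_j+s_jL_j/K,$$
which also holds for $s_j=0$. Let $Z_T=K/v_1+\sum_{k\le T}\mathbb Ee_k^2$ and $J_T=\sum_{k\le T}K/Z_k$. Then
$$\mathbb ER_T\ge Z_T+J_T-K/v_1 .$$
Suppose $r=\limsup\mathbb ER_T/\sqrt T$ is finite, and put $l=\liminf J_T/\sqrt T$. Then $\limsup Z_T/\sqrt T\le r-l$. Substituting this into the definition of $J_T$ gives $l(r-l)\ge2K$. Hence $r^2\ge8K$.

For the stated schedule, $a=1/(j+1)$. With $\tau_j=j^2v_j$, (19) becomes
$$\tau_{j+1}=\Big(1+\frac1{nj^2}\Big)\tau_j+\sigma^2\Big(1+\frac1j\Big).$$
So $\tau_j\sim\sigma^2j$, and the expected regret per round tends to $2n\sigma^2$. The number of rounds up to time $T$ is asymptotic to $\sqrt{2T/n}$, which gives the claim. ∎

## V. ILLUSTRATIVE EXAMPLE

Consider the Euler model of the Van der Pol system in [1], and take the robust design reported there as the certificate A1. It has $B_d=B_u$, $U=1/\sqrt2$ and $\mu=0.3$. Choose $U_0=0.68$ and $U_1=0.63$. By Corollary 1(a), for every stationary disturbance bounded by $0.63$, the long-run mean of $V$ is at most $10/3$ times that of the best causal controller.

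The test disturbance of [1] is
$$d_k=0.25\sqrt2\,\big(\sin(0.1k)+\sin(0.2k)\big).$$
It is bounded by $0.63$ and obeys a linear recurrence of order four. The proof of Corollary 1(a) therefore applies with $\hat D_k=D_k$ and $w_k=0$, and gives
$$\frac1T\sum_{k\le T}\mathbb E|x_k|^2\to0,$$
with $x_k\in\mathcal R$ at all times. For comparison, [1] reports a 54.36% RMS improvement from one offline training, in a continuous-time simulation.

The leading terms of Theorems 1 and 3 show the scale of the effect of forgetting, although they are not finite-time bounds. The average excess variance $\sigma^2/(2\log T)$ falls to 1% of $\sigma^2$ at $T=e^{50}$. For $n=1$, the term $\sigma^2\sqrt{8n/T}$ does so at $T=8\cdot10^4$.

## VI. CONCLUDING REMARKS

An inverse model can be learned online, with performance guarantees, inside the robust architecture of [1]. The treatment of old data decides the rate. In the scalar setting of Theorem 1, keeping all data imposes the sharp barrier $\sigma^2T/(2\log T)$ on every zero-mean probing rule. Refitting on fresh data gives polynomially decaying average regret and preserves the invariant set.

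The exponent $6/7$ is not claimed to be optimal. Its best value, a multivariable form of Theorem 1, and exact optimality for non-minimum-phase outputs remain open.
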